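# A gap theorem for the core-sets of Bregman balls

Claude

*Autonomous unpublished manuscript*

**Abstract.** A core-set is a subset of the data whose smallest enclosing ball has at least a fraction $1-\varepsilon$ of the full radius. For the squared Euclidean distance, $\lceil 1/\varepsilon\rceil$ points suffice in any dimension. We prove that arbitrary Bregman divergences obey a gap theorem: a family of divergences either has core-sets of size polynomial in $1/\varepsilon$, whatever the data and the dimension, or needs $m^{1-\varepsilon-o(1)}$ points out of $m$ for infinitely many $m$. The exponent is sharp, since the optimal size for the Kullback-Leibler divergence is exactly $\lceil m^{1-\varepsilon}\rceil$ once this exceeds $48$. For separable divergences, the first case occurs if and only if the asymmetry is bounded. The Bregman-Bădoiu-Clarkson algorithm of Nock and Nielsen then converges at the best possible rate, up to a constant, and otherwise it has no dimension-free guarantee. We also obtain the exact core-set size for the Itakura-Saito divergence, and a sharp bound on the capacity that a channel retains on a few inputs.

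## 1 Introduction

Suppose that a dataset $\mathcal S$ is to be summarized by its smallest enclosing ball. Two questions decide whether this can be done sparsely in high dimension:

(1.) Does a small subset of $\mathcal S$, a *core-set*, have almost the same radius as $\mathcal S$?

(2.) Can a good center be reached by a few moves towards the farthest point?

For the squared Euclidean distance $L_2^2$, Bădoiu and Clarkson answered both questions positively, with bounds that depend on neither the dimension nor the data [2, 3]. Nock and Nielsen [16] asked for the same under any Bregman divergence. They extended the iteration of (2.) to an algorithm called BBC, and observed fast convergence and few support points for $L_2^2$, Kullback-Leibler (KL) and Itakura-Saito. They left its approximation ratio open.

BBC is a Frank-Wolfe method. The guarantees that we know for such methods involve a curvature constant [8]; see [15] for a recent treatment through power distances, and [9] for the geometry of the exact center. The curvature is under control when the divergence is within constant factors of a Mahalanobis distance, the usual hypothesis in Bregman approximation algorithms [1]. On their natural domains, KL, Itakura-Saito and the non-quadratic power divergences all violate this hypothesis. For KL, question (1.) is the problem of selecting a few inputs of a channel while preserving its capacity, for which [10] gives channel-dependent bounds.

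More is known for balls of a norm. Dimension-free Helly theorems hold exactly in the spaces of non-trivial type [13]. In an arbitrary norm, two points always capture half of the radius, whereas any better fraction may require a number of points linear in the dimension [6].

In this paper we show that Bregman balls are much more rigid. If for just one $\varepsilon\in(0,1)$ and one $\sigma<1-\varepsilon$ all sets of $m$ points have core-sets of size $O(m^\sigma)$, then they have dimension-free core-sets of polynomial size for every accuracy (Theorem 1). Growth rates such as $\log m$ are therefore impossible. No separability or curvature bound is assumed. For separable divergences we identify the two sides of the gap and settle question (2.) (Theorems 2 and 3).

The three divergences tested in [16] turn out to be the extremal ones. Among separable divergences, $L_2^2$ has the smallest core-sets in high dimension and Itakura-Saito has the largest. KL, with the center as second argument, lies exactly on the edge of the gap (Theorems 4 and 5).

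Section 2 fixes the definitions. Section 3 proves the gap theorem and analyzes BBC. Section 4 computes core-set sizes for the common divergences, and Section 5 concludes.

## 2 Definitions

Logarithms are natural, and $\mathrm{co}$ denotes the convex hull. A *generator* is a strictly convex differentiable function $G$ on an open convex subset $\mathcal X$ of an affine space of finite dimension $d\ge1$. Its Bregman divergence is
$$D(x,y)=D_G(x,y)=G(x)-G(y)-\langle x-y,\nabla G(y)\rangle .$$
For a finite set $\mathcal S=\{x_1,\dots,x_m\}\subset\mathcal X$, put
$$r(\mathcal S)=\min_{y\in\mathcal X}\max_i D(x_i,y),\qquad r_k(\mathcal S)=\max_{\mathcal T\subseteq\mathcal S,\ |\mathcal T|\le k}r(\mathcal T).$$

The center is thus on the *right*. This also covers the balls $\{s:D_F(c,s)\le r\}$ preferred in [16], whose center is on the *left*. Indeed, $D_F(c,s)=D_G(\nabla F(s),\nabla F(c))$ for the convex conjugate $G=F^*$, which is a generator on the range of $\nabla F$ whenever this range is convex. That is so for all functions of Legendre type and for all our examples. Ordinary averages of the points $\nabla F(s)$ correspond to the functional averages of [16].

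For $0<\varepsilon<1$, an *$\varepsilon$-core-set* of $\mathcal S$ is a subset of radius at least $(1-\varepsilon)r(\mathcal S)$. Let $\mathcal G$ be a family of generators, of any dimensions. We write $N(m,\varepsilon)$ for the least $k$ such that, for every $G\in\mathcal G$, every set of at most $m$ points has an $\varepsilon$-core-set of at most $k$ points. We put $N(\varepsilon)=\sup_mN(m,\varepsilon)$.

For a probability vector $\alpha$, let $x_\alpha=\sum_i\alpha_ix_i$ and $J(\alpha)=\sum_i\alpha_iG(x_i)-G(x_\alpha)$. Expanding the definitions gives the standard identity [4]
$$\sum_i\alpha_iD(x_i,y)=J(\alpha)+D(x_\alpha,y)\qquad(y\in\mathcal X).\tag{1}$$
The next Lemma is the duality used in [16].

**Lemma 1.** *Let $\alpha^*$ maximize $J$, let $y^*=x_{\alpha^*}$, and call $x_i$ a support point if $\alpha_i^*>0$. Then $r(\mathcal S)=J(\alpha^*)$, the optimal center is $y^*$, and every support point has $D(x_i,y^*)=r(\mathcal S)$. For every $y\in\mathcal X$, and every $\beta$ carried by the support points,*
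$$\max_iD(x_i,y)\ge r(\mathcal S)+D(y^*,y),\tag{2}$$
$$J(\beta)=r(\mathcal S)-D(x_\beta,y^*).\tag{3}$$
*Moreover $r_{d+1}(\mathcal S)=r(\mathcal S)$.*

*Proof.* The derivative of $J$ at $\alpha^*$ towards the $i$-th vertex of the simplex is $D(x_i,y^*)-J(\alpha^*)$. These numbers are nonpositive and their $\alpha^*$-average is zero by (1), so they vanish at the support points. By (1) again, $\max_iD(x_i,y)\ge J(\alpha^*)+D(y^*,y)$ for every $y$. This identifies the radius and the center, and proves (2). Eq. (3) is (1) with $y=y^*$. By Carathéodory's theorem, $y^*=x_\beta$ for some $\beta$ carried by at most $d+1$ support points, and (3) gives the last claim. □

The last argument can be run in the affine hull of $\mathcal S$. Hence $N(m,\varepsilon)$ is also the worst-case core-set size for finite sets of any cardinality and of affine dimension less than $m$.

Algorithm 1 recalls BBC in our coordinates.

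---
**Algorithm 1:** BBC [16]

> Choose any $y_1\in\mathcal S$;
> **for** $t=2,3,\dots$ **do**
> > $z_t\leftarrow\arg\max_{x\in\mathcal S}D(x,y_{t-1})$;
> > $y_t\leftarrow\frac{t-1}{t}\,y_{t-1}+\frac1t\,z_t$;

---

## 3 Core-sets and BBC for arbitrary divergences

### 3.1 The gap theorem

**Theorem 1.** *For any family $\mathcal G$ of generators, exactly one of the following holds.*

*(A) There are constants $C,\kappa$ such that $N(m,\varepsilon)\le C\varepsilon^{-\kappa}$ for all $m$ and all $\varepsilon\in(0,1)$.*

*(B) For every $\varepsilon\in(0,1)$,*
$$\limsup_{m\to\infty}\frac{\log N(m,\varepsilon)}{\log m}\ge1-\varepsilon .$$

We shall measure the progress $\delta_\ell$ that can always be made towards a point by averaging $2^\ell$ of the points that surround it. Composing averages shows that $\delta_\ell$ grows at least linearly in $\ell$ while it is small. This is a submultiplicativity argument of the kind used by Pisier for Banach spaces [17]. The main step shows that core-sets of size $m^\sigma$, with $\sigma<1-\varepsilon$, force $\delta_\ell$ to grow sublinearly. It therefore cannot be small.

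Fix a generator $G$. A *configuration* consists of a point $y$ and a finite set $\mathcal Y\subset\mathcal X$ with $y\in\mathrm{co}(\mathcal Y)$. Let $\mathcal Y^{[\ell]}$ be the compact set of convex combinations of at most $2^\ell$ points of $\mathcal Y$. Define
$$h(\mathcal Y)=\max_{z\in\mathcal Y}D(z,y),\qquad h_\ell(\mathcal Y)=\min\{h(\mathcal Y'):\mathcal Y'\subseteq\mathcal Y^{[\ell]}\text{ finite},\ y\in\mathrm{co}(\mathcal Y')\}.$$
The minimum exists by compactness, since we may require $|\mathcal Y'|\le d+1$. For any $\mathcal Y'$ admissible in this minimum,
$$h_{\ell+\ell'}(\mathcal Y)\le h_{\ell'}(\mathcal Y').\tag{4}$$

Let $\delta_\ell$ be the largest number in $[0,1]$ such that $h_\ell(\mathcal Y)\le(1-\delta_\ell)h(\mathcal Y)$ for all configurations. The sequence $\delta_\ell$ is nondecreasing, and it equals $1$ as soon as $2^\ell\ge d+1$. By (4),
$$1-\delta_{\ell+\ell'}\le(1-\delta_\ell)(1-\delta_{\ell'}).\tag{5}$$

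**Lemma 2.** *Let $0<\lambda\le1$, and suppose that $r_{2^\ell}(\mathcal S)\ge\lambda r(\mathcal S)$ whenever $|\mathcal S|\le2^L$. Then for every integer $n\ge1$,*
$$\delta_L\le\Big(\frac1\lambda+\frac1n\Big)\delta_{\ell+2n}.$$

*Proof.* Let $u>\delta_{\ell+2n}$. There is a configuration $(y,\mathcal Y_0)$ with $H:=h(\mathcal Y_0)>0$ and $h_{\ell+2n}(\mathcal Y_0)>(1-u)H$. The point $y$ stays fixed throughout.

We first find a configuration in which short averages make very little progress. For $j=0,\dots,n-1$, choose $\mathcal Y_{j+1}\subseteq\mathcal Y_j^{[2]}$ attaining $h_2(\mathcal Y_j)$. The numbers $h(\mathcal Y_j)$ are nonincreasing. Since $\mathcal Y_n\subseteq\mathcal Y_0^{[2n]}$, we have $h(\mathcal Y_n)>(1-u)H$. One of the $n$ steps thus decreases $h$ by less than $uH/n$. Let $\mathcal Y=\mathcal Y_j$, with $j\le n-1$, be the start of that step, and let $H'=h(\mathcal Y)\le H$. Using (4) for the second inequality, we have
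$$h_2(\mathcal Y)>H'-\frac{uH}n,\qquad h_{\ell+2}(\mathcal Y)>(1-u)H.$$

We now cut away the points that are too close to $y$. By the last display, $y$ lies in the convex hull of neither of the compact sets
$$\mathcal A_1=\Big\{z\in\mathcal Y^{[2]}:D(z,y)\le H'-\frac{uH}n\Big\},\qquad\mathcal A_2=\{z\in\mathcal Y^{[\ell+2]}:D(z,y)\le(1-u)H\}.$$
So there are affine functions $\xi_1,\xi_2$ that vanish at $y$, with $\xi_i>0$ on $\mathcal A_i$. Let $\mathcal Z$ be the vertex set of the polytope $\mathrm{co}(\mathcal Y)\cap\{\xi_1=\xi_2=0\}$, which contains $y$. Each vertex lies in a face of $\mathrm{co}(\mathcal Y)$ of dimension at most two, so it is a convex combination of at most three points of $\mathcal Y$. Hence $\mathcal Z\subseteq\mathcal Y^{[2]}\setminus\mathcal A_1$ and $\mathcal Z^{[\ell]}\subseteq\mathcal Y^{[\ell+2]}\setminus\mathcal A_2$. Together with the convexity of $D(\cdot,y)$, this gives
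$$H'-\frac{uH}n<D(z,y)\le H'\quad(z\in\mathcal Z),\qquad D(z,y)>(1-u)H\quad(z\in\mathcal Z^{[\ell]}).\tag{6}$$

By (1) and (6), every $\beta$ carried by at most $2^\ell$ points of $\mathcal Z$ has $J(\beta)\le H'-(1-u)H$. By Lemma 1 and the hypothesis, every $\beta$ carried by at most $2^L$ points of $\mathcal Z$ therefore has $J(\beta)\le(H'-(1-u)H)/\lambda$. Applying (1) and (6) again, every $z\in\mathcal Z^{[L]}$ satisfies
$$D(z,y)\ge H'-\frac{uH}n-\frac{H'-(1-u)H}\lambda\ge\Big(1-\frac un-\frac u\lambda\Big)H.$$
The last step holds because the middle expression is nonincreasing in $H'$, and $H'\le H$. Thus
$$(1-\delta_L)H\ge(1-\delta_L)h(\mathcal Z)\ge h_L(\mathcal Z)\ge\Big(1-\frac un-\frac u\lambda\Big)H.$$
Let $u$ decrease to $\delta_{\ell+2n}$. □

*Proof of Theorem 1.* The two cases exclude each other. Suppose that (B) fails for $\varepsilon_0$, and put $\lambda=1-\varepsilon_0$. There is $\sigma\in(0,\lambda)$ such that $N(2^L,\varepsilon_0)\le2^{\sigma L}$ for all large $L$. Choose $\tau\in(\sigma,\lambda)$, and then $n$ such that $B:=1/\lambda+1/n<1/\tau$. By Lemma 2 there is an integer $L_0\ge1$ such that, for every $G\in\mathcal G$,
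$$\delta_L\le B\,\delta_{\lceil\sigma L\rceil+2n}\le B\,\delta_{\lfloor\tau L\rfloor}\qquad(L>L_0).$$
Write $\delta=\delta_{L_0}$. Induction on $i$ gives
$$\delta_L\le B^i\delta\qquad\text{whenever }L\le L_0\tau^{-i}.\tag{7}$$
In particular $\delta>0$, because $\delta_L=1$ for large $L$.

Fix $i$ such that $p:=\lfloor\tau^{-i}\rfloor\ge2B^i$. Neither $L_0$ nor $p$ depends on $G$. By (7) and (5),
$$\frac{p\delta}2\ge B^i\delta\ge\delta_{pL_0}\ge1-(1-\delta)^p\ge\frac{p\delta}{1+p\delta}.$$
Hence $\delta\ge1/p$, and (5) yields $1-\delta_{jL_0}\le e^{-j/p}$ for all $j\ge1$.

Given $\mathcal S$, apply this to the configuration formed by $y^*$ and the support points, for which $h=r(\mathcal S)$. Some average $x_\beta$ of at most $2^{jL_0}$ support points has $D(x_\beta,y^*)\le e^{-j/p}r(\mathcal S)$. By (3), these points form an $e^{-j/p}$-core-set. Taking $j=\lceil p\log(1/\varepsilon)\rceil$ proves (A), with $C=2^{L_0}$ and $\kappa=pL_0\log2$. □

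### 3.2 The convergence of BBC

Define the *asymmetry* and the *modulus* of a generator by
$$K=\sup_{x\ne y}\frac{D(x,y)}{D(y,x)}\in[1,\infty],\qquad\omega_t=\sup_{x\ne y}\frac{t\,D\big(y+(x-y)/t,\;y\big)}{D(x,y)}\quad(t=1,2,\dots).$$
The number $\theta=1/K$ is the symmetry coefficient of [5]. By convexity, $\omega_t$ is nonincreasing and lies in $(0,1]$. For a pair $x\ne y$ we write
$$\varphi(s)=D(y+s(x-y),y),\qquad0\le s\le1.$$
This function is convex, with $\varphi(0)=\varphi'(0)=0$.

**Lemma 3.** *For positive integers $c,t,T$:*

*(i) $\omega_{ct}\le c^{-\theta}\omega_t$, and in particular $\omega_t\le t^{-\theta}$;*

*(ii) $t\omega_t\le20\,T\omega_T$ if $2\le t\le T$;*

*(iii) $\omega_t\ge1/t$.*

*Proof.* (i) With $z=y+s(x-y)$ we have $s\varphi'(s)=D(z,y)+D(y,z)\ge(1+\theta)\varphi(s)$. So $\varphi(s)/s^{1+\theta}$ is nondecreasing, which gives the claim.

(ii) Let $0\le s\le1/2$, with $z$ as above. Then $D(x,z)=\int_s^1(\varphi'(v)-\varphi'(s))\,dv\le\varphi(1)$. The definition of $\omega_T$, applied to the pair $(x,z)$, gives
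$$\frac{\omega_T\varphi(1)}T\ge\int_s^{s+\frac1{2T}}\big(\varphi'(v)-\varphi'(s)\big)\,dv\ge\frac{\varphi'(s+\frac1{4T})-\varphi'(s)}{4T}.$$
Sum over the $\lceil4T/t\rceil\le5T/t$ multiples $s$ of $1/(4T)$ in $[0,1/t)$. We obtain $t\varphi(1/t)\le\varphi'(1/t)\le20(T/t)\,\omega_T\varphi(1)$.

(iii) The case $t=1$ is clear. For $t\ge2$, applying the definition $j$ times gives $\omega_{t^j}\le\omega_t^j$. By (ii), $0<t\omega_t\le20(t\omega_t)^j$ for all $j$, so $t\omega_t\ge1$. □

**Theorem 2.** *Let $G$ be any generator with $K<\infty$, and put*
$$\eta_t=\min\{(3/t)^{1/K},\ 40K^2\omega_t\}.$$
*For every finite $\mathcal S$ and every $T\ge2$, the iterates of BBC satisfy*
$$D(y_T,y^*)\le\eta_T\,r(\mathcal S),\qquad\min_{T\le t<2T}\ \max_{x\in\mathcal S}D(x,y_t)\le\frac{1+\eta_T}{1-\omega_T}\,r(\mathcal S).$$
*Moreover $r_T(\mathcal S)\ge(1-\eta_T)r(\mathcal S)$.*

*Proof.* We may assume $|\mathcal S|\ge2$ and scale $G$ so that $r(\mathcal S)=1$. Let $\rho_t=D(y_t,y^*)$ and $R_t=\max_{x\in\mathcal S}D(x,y_t)$. By convexity, $\rho_t\le1$.

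Apply (1) to the points $y_{t-1},z_t$ with weights $1-1/t$ and $1/t$, once with $y=y^*$ and once with $y=y_{t-1}$. Equating the two expressions for $tJ$ gives
$$(t-1)\rho_{t-1}+D(z_t,y^*)-t\rho_t=R_{t-1}-tD(y_t,y_{t-1})\ge(1-\omega_t)R_{t-1}.$$
Since $D(z_t,y^*)\le1$,
$$t\rho_t\le(t-1)\rho_{t-1}+1-(1-\omega_t)R_{t-1}.\tag{8}$$
By (2), $R_{t-1}\ge1+D(y^*,y_{t-1})\ge1+\theta\rho_{t-1}$. Therefore
$$t\rho_t\le\big(t-1-\theta(1-\omega_t)\big)\rho_{t-1}+\omega_t.\tag{9}$$
The right-hand side is nondecreasing in both $\rho_{t-1}$ and $\omega_t$.

We show $\rho_t\le(3/t)^\theta$ by induction. This is clear for $t\le3$. For $t>3$, use $\omega_t\le t^{-\theta}$ and $(t-1)^{1-\theta}\le t^{1-\theta}-(1-\theta)t^{-\theta}$ in (9):
$$\begin{aligned}t\rho_t&\le3^\theta\big[t^{1-\theta}-(1-\theta)t^{-\theta}-\theta(1-t^{-\theta})t^{-\theta}\big]+t^{-\theta}\\&=3^\theta t^{1-\theta}-t^{-\theta}\big[3^\theta-1-\theta(3/t)^\theta\big].\end{aligned}$$
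The last bracket is nonnegative because $3^\theta\ge1+\theta$.

Next, for $t\ge2$ we have $\theta(1-\omega_t)\ge\theta(1-2^{-\theta})\ge b:=\theta^2/2$. Put $W=20T\omega_T$, which is at least $1$ by Lemma 3(iii). For $2\le t\le T$, (9) and Lemma 3(ii) give
$$t\rho_t\le\Big(1-\frac b{t-1}\Big)(t-1)\rho_{t-1}+\frac Wt .$$
By induction $t\rho_t\le W/b$, so $\rho_T\le40K^2\omega_T$. This proves the first claim.

Summing (8) over $T<t\le2T$ gives $(1-\omega_T)\sum_{t=T}^{2T-1}R_t\le T(1+\rho_T)$, which proves the second. For the third, run BBC on the support points alone, which have the same smallest enclosing ball as $\mathcal S$. Then $y_T$ is an average of at most $T$ of them, and (3) applies. □

In the notation of [16], the first bound reads $D_F(c^*,c_T)\le(3/T)^{1/K}r^*$.

### 3.3 The two sides of the gap for direct sums

Given a generator $G$, let $G^{\oplus n}(x^1,\dots,x^n)=\sum_jG(x^j)$. When $G$ is univariate, these are the usual separable generators. The inequalities defining $K$ and $\omega_t$ add up over the blocks, so $G^{\oplus n}$ has the same asymmetry and modulus as $G$.

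**Theorem 3.** *Let $\mathcal G=\{G^{\oplus n}:n\ge1\}$.*

*(a) Suppose $K<\infty$, and let $t(\varepsilon)=\min\{t:\omega_t\le\varepsilon\}$. For a constant $c_K$ depending only on $K$,*
$$1/\varepsilon\le t(\varepsilon)\le N(\varepsilon)\le\min\{c_K\,t(\varepsilon),\ \lceil3\varepsilon^{-K}\rceil\}.$$
*For every $t$ and every $w<\omega_t$, there is a set $\mathcal S$ in which every average $z$ of $t$ points has $D(z,y^*)>w\,r(\mathcal S)$. Thus BBC is optimal, up to the factor $40K^2$, among all methods that output an average of $t$ data points.*

*(b) Suppose $K=\infty$. Then $N(m,\varepsilon)\ge m^{1-\varepsilon}$ for every $m\ge2$ and every $\varepsilon$, already for the generator $G^{\oplus m}$. Furthermore, for every $A$ there is a set $\mathcal S$ of $m$ points for $G^{\oplus m}$ such that any enclosing ball centered at an average of fewer than $m$ of them has radius above $A\,r(\mathcal S)$. This applies to the first $m-1$ iterates of BBC.*

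*Proof.* For $x\ne y$, let $\mathcal S_m(x,y)$ consist of the $m$ points $(y,\dots,y,x,y,\dots,y)\in\mathcal X^m$. By (1) with the reference point $(y,\dots,y)$, we have $J(\alpha)=\varphi(1)-\sum_i\varphi(\alpha_i)$. By convexity the uniform weights are optimal on each subset, so
$$r_k(\mathcal S_m(x,y))=\varphi(1)-k\varphi(1/k)\qquad(k\le m).\tag{10}$$

(a) The upper bounds follow from Theorem 2 and Lemma 3(i), with $c_K=\lceil(40K^2)^K\rceil$. Lemma 3(iii) gives $t(\varepsilon)\ge1/\varepsilon$. Given $w<\omega_t$, choose $x,y$ with $t\varphi(1/t)>w\varphi(1)$. Since $m\varphi(1/m)\to0$, (10) gives $r_t<(1-w)r$ for large $m$. This proves $N(\varepsilon)\ge t(\varepsilon)$. All the points of $\mathcal S_m(x,y)$ are support points, so (3) gives the claim on averages.

(b) The tangent inequality $\varphi(1/m)\ge\varphi(1)-(1-1/m)\varphi'(1)$ reads
$$m\varphi(1/m)\ge D(x,y)-(m-1)D(y,x).\tag{11}$$
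Hence $r(\mathcal S_m(x,y))\le(m-1)D(y,x)$. An average that omits the $i$-th point has its $i$-th block equal to $y$, so the divergence from that point to it is at least $D(x,y)$. Since $K=\infty$, the second claim follows.

Now let $k\le m$, and suppose that $r_k\ge(1-\varepsilon)r$ for all the sets $\mathcal S_m(x,y)$. Fix $x\ne y$ and let $\psi(v)=e^v\varphi(e^{-v})$ for $v\ge0$. This function is nonincreasing and tends to $0$. Applying (10) to the pair $(y+e^{-v}(x-y),\,y)$ gives
$$\psi(v)-\psi(v+\log k)\ge(1-\varepsilon)\big(\psi(v)-\psi(v+\log m)\big).$$
Integrating over $v\ge0$, we get
$$\psi(0)\log k\ge\int_0^{\log k}\psi\ge(1-\varepsilon)\int_0^{\log m}\psi\ge(1-\varepsilon)\,\psi(\log m)\log m.$$
By (11), $\psi(\log m)/\psi(0)$ can be made arbitrarily close to $1$. So $\log k\ge(1-\varepsilon)\log m$. □

## 4 Results for the common divergences

KL and Itakura-Saito have unbounded asymmetry, so they fall under Theorem 3(b). Table 1 gives the core-set sizes for the divergences listed in [16]. The first row follows from Henk's inequality [12, 6]. The others are proved below.

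| divergence | domain | center | worst-case size of an $\varepsilon$-core-set |
|---|---|---|---|
| $L_2^2$, Mahalanobis | $\mathbb R^d$ | either side | $\lceil(d+1)/(1+\varepsilon d)\rceil$ |
| power, $F=\frac1p\sum_js_j^p$, $p\ge2$ | $(0,\infty)^d$, $d$ large | left | between $\varepsilon^{-(p-1)}$ and $\lceil3\varepsilon^{-(p-1)}\rceil$ |
| KL | simplex, $d$ outcomes | right | $\lceil d^{1-\varepsilon}\rceil$, if $d^{1-\varepsilon}>48$ |
| I-divergence | $(0,\infty)^d$ | left | $\lceil(1-\varepsilon)d\rceil+1$ |
| Itakura-Saito | $(0,\infty)^d$ | either side | $\lceil(1-\varepsilon)d\rceil+1$ |
| KL | simplex, $d$ outcomes | left | $d$ |

**Table 1.** Core-set sizes for common Bregman divergences.

### 4.1 Kullback-Leibler: the gap theorem is sharp

Let $f(u,v)=u\log(u/v)-u+v$. The I-divergence is $D(x,y)=\sum_jf(x_j,y_j)$, and KL is its restriction to the simplex. By Lemma 1, this restriction does not change the radii.

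**Theorem 4.** *For the I-divergence and any finite $\mathcal S$, the sequence $r_k(\mathcal S)/\log k$ is nonincreasing for $k\ge49$. Consequently, the family of I-divergences and the family of KL divergences both satisfy*
$$N(m,\varepsilon)=\lceil m^{1-\varepsilon}\rceil\qquad\text{whenever }m^{1-\varepsilon}>48.$$

The KL radius of the rows of a channel is its capacity [14]. So a discrete memoryless channel with $m$ inputs and capacity $C$ has, for each $k$ with $49\le k\le m$, a set of $k$ inputs with capacity at least $C\log k/\log m$. Zero entries are covered by continuity, and the noiseless channel attains the bound.

We shall delete one point at a time, using the following inequality. Its uniform case is known from Bristiel and Caputo [7] and Gu and Polyanskiy [11]. Here the weights are imposed by the ball, and we need the same constant for all of them.

**Lemma 4.** *Let $\alpha$ be a probability vector with $m\ge50$ entries, all positive. There are $a_1,\dots,a_m\ge0$ such that*

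*(i) $\sum_ia_if(1-q_i,1-\alpha_i)\le\sum_if(q_i,\alpha_i)$ for every probability vector $q$;*

*(ii) $\sum_ia_i(1-\alpha_i)\ge\log m\big/\log\frac m{m-1}$.*

*Proof.* For $0<v\le1/10$, put
$$w(v)=-\log v,\qquad s(v)=-\log(1-v),\qquad\gamma(v)=\frac{s(v)-v}{1-s(v)}.$$
On this interval $w\ge2.3$, $vw\le0.231$ and $1-s\ge0.894$. The power series of $\gamma$ starts with $v^2/2$ and has nonnegative coefficients, so $\gamma'\ge2\gamma/v$. Also $\gamma''=(1+s)/((1-v)(1-s)^3)$. Evaluating the increasing functions $\gamma/v^2$ and $\gamma''$ at $1/10$ gives $\gamma\le0.6v^2$ and $\gamma''\le2$.

Call $i$ *light* if $\alpha_i\le1/10$, and *heavy* otherwise. Write $\sum'$ for sums over light indices, and $w_i,s_i,\gamma_i$ for the values at $\alpha_i$. Define
$$M=\frac{\sum'w_i\gamma_i}{1+\sum'\gamma_i},\qquad a_i=\frac{w_i-M}{1-s_i}\ \ (i\text{ light}),\qquad a_i=0\ \ (i\text{ heavy}).$$
Then $0\le M\le0.14\sum'\alpha_i$. For light $i$ we have $a_i\ge2$ and $a_i\alpha_i\le0.26$. By the choice of $M$,
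$$\textstyle\sum'a_i(s_i-\alpha_i)=\sum'(w_i-M)\gamma_i=M.\tag{12}$$

*Proof of (i).* Let $g_i(v)=f(v,\alpha_i)-a_if(1-v,1-\alpha_i)$, and let $q$ minimize $\Phi(q)=\sum_ig_i(q_i)$ on the closed simplex. We must show $\Phi(q)\ge0$.

Suppose first that $q$ is the $i$-th vertex. If $i$ is light, (12) gives $\Phi(q)=w_i-a_i(1-s_i)-M=0$. If $i$ is heavy, then $\Phi(q)=-\log\alpha_i-M\ge0$, because $M\le1-\alpha_i$.

Suppose now that $q$ is not a vertex. Let $i$ be light with $q_i>0$, and let $e_i$ be the $i$-th vertex. The point $q+t(e_i-q)$ stays in the simplex for small $|t|$, and its zero coordinates remain zero. We have $g_j''(v)=1/v-a_j/(1-v)\le1/v$. So the second derivative of $\Phi$ along this line, at $t=0$, is at most
$$(1-q_i)^2\Big(\frac1{q_i}-\frac{a_i}{1-q_i}\Big)+\sum_{j\ne i}q_j=(1-q_i)\Big(\frac1{q_i}-a_i\Big).$$
Minimality forces $q_i\le1/a_i$.

The derivative $g_i'(v)=\log\frac v{\alpha_i}+a_i\log\frac{1-v}{1-\alpha_i}$ is concave and vanishes at $\alpha_i<1/a_i$. With $z=a_i\alpha_i\le0.26$ and $a_i\ge2$,
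$$g_i'(1/a_i)=-\log z+a_i\log(1-1/a_i)+a_is_i\ge-\log z-\log4+z>0.$$
Thus $g_i'\le0$ on $(0,\alpha_i]$ and $g_i'\ge0$ on $[\alpha_i,1/a_i]$. Hence $g_i\ge g_i(\alpha_i)=0$ on $[0,1/a_i]$. For heavy $i$, $g_i$ is nonnegative everywhere. So $\Phi(q)\ge0$.

*Proof of (ii).* By (12),
$$\textstyle\sum_ia_i(1-\alpha_i)=\sum'(w_i-M)+M\ge\sum'w_i-(m-1)M.\tag{13}$$
For the uniform vector, write $M_0$ for $M$ and $a$ for the common value of the $a_i$. In that case (13) is an equality, and the vanishing of $\Phi$ at a vertex reads $a(m-1)s(1/m)=\log m$. So $m\log m-(m-1)M_0$ equals the right-hand side of (ii). It remains to prove
$$\textstyle\Delta:=\sum'w_i-m\log m\ge(m-1)(M-M_0).$$

Let $P=(w-M_0)\gamma$. By (12), $M_0=mP(1/m)$, and therefore
$$\textstyle(1+\sum'\gamma_i)(M-M_0)=X:=\sum'P(\alpha_i)-mP(1/m).$$
So $M-M_0\le\max(X,0)$, and it suffices to show $\Delta\ge cX$ for $c\in\{0,m\}$. Let $Q=w-cP$ on $(0,1/10]$ and $Q=0$ on $(1/10,1)$. Then $\Delta-cX=\sum_iQ(\alpha_i)-mQ(1/m)$. Since the $\alpha_i$ have mean $1/m$, it is enough that $Q$ lie above its tangent at $1/m$.

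We have $P\ge0$ and $P'=(w-M_0)\gamma'-\gamma/v\ge0$. So for $v>1/10$ the tangent is at most $\log m+1-mv$, which is negative because $m\ge50$.

On $(0,1/10]$ we have $P''=(w-M_0)\gamma''-2\gamma'/v+\gamma/v^2\le2w$. The mean of $w$ between $v$ and $1/m$ is at most $1+w(v)$. Hence the mean $\mu$ of $P''$ on that interval is at most $2(1+w(v))\le1/v$. It follows that
$$Q'(v)-Q'(1/m)=(v-1/m)(m/v-c\mu)$$
is nonpositive for $v<1/m$ and nonnegative for $v>1/m$. So $Q$ lies above the tangent here too. □

*Proof of Theorem 4.* For the monotonicity it suffices to show that a set of $m\ge50$ points, of radius $r$, has
$$r_{m-1}\ge\frac{\log(m-1)}{\log m}\,r.$$
Let $\alpha$ maximize $J$, and let $y=x_\alpha$. If some $\alpha_i$ vanishes, then $r_{m-1}=r$. Otherwise put $y^{(i)}=(y-\alpha_ix_i)/(1-\alpha_i)$, an average of the points other than $x_i$.

For each coordinate $j$, apply Lemma 4(i) to $q_i=\alpha_ix_{ij}/y_j$. Multiply by $y_j$ and sum over $j$. Since $f$ is homogeneous of degree one, we obtain
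$$\sum_ia_i(1-\alpha_i)D(y^{(i)},y)\le\sum_i\alpha_iD(x_i,y)=r.$$
By Lemma 4(ii), some $i$ has $D(y^{(i)},y)\le r\log\frac m{m-1}/\log m$. Eq. (3) gives the required bound on $r_{m-1}$.

It follows that $N(m,\varepsilon)\le\lceil m^{1-\varepsilon}\rceil$ when this number is at least $49$. Conversely, take $m$ distributions on $m$ outcomes that tend to the vertices of the simplex. Here $J$ is a mutual information, so $r_k\le\log k$, while $r\to\log m$. Thus $m^{1-\varepsilon}$ points are needed. □

The simplex on $d$ outcomes has dimension $d-1$, so Lemma 1 and Theorem 4 give the third row of Table 1.

### 4.2 Itakura-Saito and the other divergences

**Theorem 5.** *Let $G(x)=\sum_{j=1}^dG_j(x_j)$ be a generator on a product of intervals. For $2\le k\le d+1$ and every finite $\mathcal S$,*
$$r_k(\mathcal S)\ge\frac{k-1}d\,r(\mathcal S).$$
*The constant is optimal for Itakura-Saito with the center on either side, and for the I-divergence with the center on the left.*

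*Proof.* By Lemma 1 we may assume $k\le m=|\mathcal S|\le d+1$. Let $D_j$ be the divergence of $G_j$. For each set $\mathcal T$ of $k$ indices, let $y^{\mathcal T}$ be the center of the corresponding points. Define
$$b_{ij}=\frac{m-1}{k-1}\ \operatorname*{mean}_{\mathcal T\ni i}D_j(x_{ij},y^{\mathcal T}_j),\qquad I_{ij}=\{v:D_j(x_{ij},v)\le b_{ij}\}.$$
Since $D_j(x,v)=G_j(x)+G_j^*(G_j'(v))-xG_j'(v)$ is a convex function of $G_j'(v)$, each $I_{ij}$ is an interval.

For $i\ne i'$, choose $v$ such that $G_j'(v)$ is the mean of $G_j'(y_j^{\mathcal T})$ over the sets $\mathcal T$ containing both indices. These sets form a fraction $(k-1)/(m-1)$ of those containing $i$, and likewise for $i'$. Convexity and nonnegativity give $v\in I_{ij}\cap I_{i'j}$. By Helly's theorem on the line, some $y_j$ belongs to $I_{ij}$ for all $i$. The resulting point $y$ satisfies
$$D(x_i,y)\le\sum_jb_{ij}\le\frac{m-1}{k-1}\,r_k(\mathcal S)\qquad\text{for all }i.$$

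For optimality, we use $d+1$ points $x_0,\dots,x_d$ and let $R\to\infty$.

- Itakura-Saito has $G=-\sum_j\log x_j$, whose conjugate is the same function up to a reflection and a constant. Take $x_0=(1,\dots,1)$ and $x_i=x_0+(R-1)e_i$. Then $J(\alpha)/\log R=\sum_{i\ge1}\chi(\alpha_i)$, where $\chi(v)=\log(1+v(R-1))/\log R-v$.
- The I-divergence with the center on the left has $G=\sum_je^{x_j}$. Take $x_0=0$ and $x_i=-Re_i$. Then $J(\alpha)=\sum_{i\ge1}\chi(\alpha_i)$, where $\chi(v)=1-v+ve^{-R}-e^{-vR}$.

In both cases $\chi(0)=0$, $\chi(v)\le1-v$, and $\chi(v)\to1-v$ for fixed $v>0$. The sum is thus at most $k-1$ when $\alpha$ is carried by $k$ points. It comes arbitrarily close to $d$ when $\alpha_1,\dots,\alpha_d$ are small and positive and $R$ is large. □

Two rows of Table 1 remain. For the power divergence with the center on the left, the univariate generator is $G(x)=x^q/q$, where $q=p/(p-1)\in(1,2]$. By the concavity of $x^{q-1}$,
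$$D(y,x)-(q-1)D(x,y)=y\big[y^{q-1}+(q-1)y^{q-2}(x-y)-x^{q-1}\big]\ge0.$$
So $K\le p-1$. Letting $y\to0$ shows $\omega_t\ge t^{-1/(p-1)}$. Theorem 3(a) now gives both bounds.

For KL on the simplex with the center on the left, $d$ points suffice by Lemma 1. Let $s_i$ give mass $\nu$ to outcome $i$ and spread the rest evenly. A subset omitting $s_i$ has radius at most $\log\frac{d-1}{1-\nu}$, as is seen from centers tending to the $i$-th vertex. On the other hand, any center $c$ has a coordinate $c_i\ge1/d$, and then $\mathrm{KL}(c,s_i)\ge\frac1d\log\frac1\nu-\log d$. As $\nu\to0$, no proper subset retains a fixed fraction of the radius.

## 5 Conclusion

Bregman balls have either dimension-free core-sets of polynomial size, or core-sets essentially as large as those of the Kullback-Leibler divergence, or larger. For direct sums the deciding quantity is the asymmetry. When it is bounded, BBC has the approximation ratio sought in [16] and its rate is optimal, even if the Hessian degenerates. For the I-divergence and Itakura-Saito, the sparsity observed in [16] cannot hold uniformly over dimensions and data.

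Two refinements remain open. For general families we proved the lower bound along an infinite sequence of values of $m$, whereas for direct sums it holds for every $m$. We also expect Theorem 4 to hold from $k=2$, but our estimates only reach $k\ge49$.

## References

1. M. R. Ackermann, J. Blömer, and C. Sohler. Clustering for metric and nonmetric distance measures. *ACM Transactions on Algorithms*, 6(4), 2010.
2. M. Bădoiu and K. L. Clarkson. Smaller core-sets for balls. In *Proc. of the 14th ACM-SIAM Symposium on Discrete Algorithms*, pages 801–802, 2003.
3. M. Bădoiu and K. L. Clarkson. Optimal core-sets for balls. *Computational Geometry*, 40:14–22, 2008.
4. A. Banerjee, S. Merugu, I. Dhillon, and J. Ghosh. Clustering with Bregman divergences. *Journal of Machine Learning Research*, 6:1705–1749, 2005.
5. H. H. Bauschke, J. Bolte, and M. Teboulle. A descent lemma beyond Lipschitz gradient continuity: first-order methods revisited and applications. *Mathematics of Operations Research*, 42:330–348, 2017.
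6. R. Brandenberg and S. König. No dimension-independent core-sets for containment under homothetics. *Discrete & Computational Geometry*, 49:3–21, 2013.
7. A. Bristiel and P. Caputo. Entropy inequalities for random walks and permutations. *Annales de l'Institut Henri Poincaré, Probabilités et Statistiques*, 60, 2024.
8. K. L. Clarkson. Coresets, sparse greedy approximation, and the Frank-Wolfe algorithm. *ACM Transactions on Algorithms*, 6(4), 2010.
9. H. Edelsbrunner, Ž. Virk, and H. Wagner. Smallest enclosing spheres and Chernoff points in Bregman geometry. In *Proc. of the 34th Symposium on Computational Geometry*, 2018.
10. M. Egger, R. Bitar, A. Wachter-Zeh, D. Gündüz, and N. Weinberger. Capacity-maximizing input symbol selection for discrete memoryless channels. arXiv:2407.01263, 2024.
11. Y. Gu and Y. Polyanskiy. Non-linear log-Sobolev inequalities for the Potts semigroup and applications to reconstruction problems. *Communications in Mathematical Physics*, 404, 2023.
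12. M. Henk. A generalization of Jung's theorem. *Geometriae Dedicata*, 42:235–240, 1992.
13. G. Ivanov. On Banach spaces with the Helly approximation property. arXiv:2603.22743, 2026.
14. J. H. B. Kemperman. On the Shannon capacity of an arbitrary channel. *Indagationes Mathematicae (Proceedings)*, 77:101–115, 1974.
15. F. Nielsen. Bregman power divergences. arXiv:2607.24197, 2026.
16. R. Nock and F. Nielsen. Fitting the smallest enclosing Bregman balls. In *Proc. of the 16th European Conference on Machine Learning*, 2005.
17. G. Pisier. Sur les espaces de Banach qui ne contiennent pas uniformément de $\ell^1_n$. *Comptes Rendus de l'Académie des Sciences de Paris, Série A*, 277:991–994, 1973.
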